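# Multiarmed Bandits with Deadlines Are PSPACE-Complete, Even with Two States and Two Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the complexity of the multiarmed bandit problem with deadlines, in which one of $M$ Markovian projects may be engaged per period and each project expires at a given time. With deadlines written in unary and other data in binary, deciding whether the optimal expected reward reaches a threshold is shown to be PSPACE-complete. This holds even for undiscounted instances in which every project has two states, unfinished and finished, and only two distinct deadlines occur. With one deadline, such instances are solved by sorting. Finding an optimal first action is also PSPACE-hard, so no polynomial-time index rule is optimal for these projects unless P = PSPACE. These results concern exact optimization. For undiscounted projects with many states and a positive continuation charge, it is further shown to be NP-hard to approximate the optimal value within a factor $M^{1-\delta}$, for every fixed $\delta>0$, while a factor $M$ is easily attained.

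**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Markov processes; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Sequencing and scheduling

**General Terms**

Algorithms, Theory

**Keywords**

stochastic scheduling, deadlines, multiarmed bandits, index policies, PSPACE-completeness, hardness of approximation

## 1. INTRODUCTION

### 1.1 Motivation and Background

Suppose that several projects of uncertain length are due at the end of the month, while a supply of small routine jobs expires at the end of the week. Some of the projects should be started this week, at the expense of routine work. Which ones? We will show that answering this question exactly is as hard as evaluating a quantified Boolean formula.

The setting is the *multiarmed bandit problem with deadlines* (MABPD) of Niño-Mora [14]. There are $M$ independent finite-state Markovian projects, and in each period $t=0,1,\ldots$ at most one is engaged. Project $m$ is available while $t<T_m$. Engaging it earns a state-dependent reward $R_m(\cdot)$, costs a *continuation charge* $\nu$, and triggers a state transition. The other projects keep their states. Writing $X_m(t)$ for the state of project $m$ and $I_m(t)$ for the indicator that it is engaged, the optimal value is

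$$
v^*\triangleq\max\ \mathbb E\left[\sum_{m=1}^M\sum_{t=0}^{T_m-1}\beta^t I_m(t)\big\{R_m(X_m(t))-\nu\big\}\right], \tag{1}
$$

where the maximum is over nonanticipative policies and $0<\beta\le1$.

A special model singled out in [14] has projects that pay only when a number of stages have been completed. Its simplest case is the *single-stage project*. Each engagement finishes such a project with probability $p_m$, and finishing on time earns $R_m$. We write $q_m\triangleq1-p_m$ and $r_m\triangleq p_mR_m$. With $\beta=1$ and $\nu=0$, problem (1) then asks for a preemptive schedule of independent geometric jobs on one machine that maximizes the expected weight of on-time jobs.

The nearest relatives of this problem are easy. Discounted bandits without deadlines are solved by the Gittins index [6]. If every $p_m$ equals one, the matroid greedy algorithm applies [11]. If the deadlines coincide, it is optimal to work in nonincreasing order of $r_m$, a rule that goes back, for exponential jobs, to Derman, Lieberman and Ross [4] and Pinedo [18]. Ishikida and Wan [10] obtain an optimal index-based policy in a related model with due dates and deteriorating expected rewards.

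For the general MABPD, [14] proposes a heuristic based on the finite-horizon index of Bradt, Johnson and Karlin [1], and gives an algorithm for that index; see also [15]. The heuristic is motivated by the size of the dynamic program, without a hardness proof. The MABPD can be written as a restless bandit problem, and restless bandits are PSPACE-hard [17], but their hardness does not pass to this special case.

Other hardness results use features that single-stage projects lack. Papadimitriou's PSPACE-hardness proof for stochastic scheduling [16] uses precedence constraints. Those of Dean, Goemans and Vondrák [3] for stochastic packing encode a formula in the item sizes. Moseley, Pruhs, Uetz and Zhou [13] recently proved #P-hardness for independent two-point jobs on parallel machines, under the total completion time objective, and Hwang [9] proves it for Bernoulli jobs on two machines. We know of no earlier hardness result for the single-stage MABPD.

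As for approximation, constant factors are known for general projects with a common deadline, nonnegative rewards and no charge. Gupta, Krishnaswamy, Molinaro and Ravi [7] obtain $1/48$ of the optimum, and Ma [12] obtains $4/27$. These guarantees do not cover $\nu>0$.

### 1.2 Goals and Contributions

Our main goal is to decide whether unequal deadlines alone make optimal scheduling intractable. Theorem 4.1 shows that they do: the undiscounted single-stage problem is PSPACE-complete as soon as there are two distinct deadlines. All projects with the earlier deadline can be taken to be identical and certain to succeed. Corollary 4.2 shows that choosing an optimal first action is PSPACE-hard too. Throughout, deadlines are written in unary, and probabilities and rewards are rationals written in binary.

Optimal policies for the hard instances never procrastinate. They work on late-deadline projects until a known number have been finished, and only then turn to the urgent ones. All the difficulty lies in which projects to finish early.

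The obstacle to a reduction is that the model offers no explicit way to impose an order on the projects, and a failed attempt changes nothing except the clock. We proceed in two steps. First, a second-order expansion around identical projects yields a simpler problem, which we call the *removal game*. Second, we tune that game so that good policies must set variables in a prescribed order and must copy the random delays into the universally quantified variables.

Two ideas are borrowed. Letting chance act as the opponent in a subset-sum game [5, 19] follows [8, 16]. Extracting a partition-type quadratic from a perturbation expansion has been used in NP-hardness proofs, for instance in [2].

Our second goal is to decide whether problem (1) admits a good approximation in general. Theorem 5.1 shows that, with many-state projects and $\nu=1$, it is NP-hard to do substantially better than running the best single project.

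### 1.3 Organization of the Paper

Section 2 embeds the removal game in a two-deadline bandit problem. Section 3 encodes quantified subset sum in that game. Section 4 deduces the main theorem. Section 5, which can be read independently, treats continuation charges.

## 2. REFORMULATION AS A REMOVAL GAME

In Sections 2–4 all projects are single-stage, $\beta=1$ and $\nu=0$. Since dynamic programming provides deterministic optimal policies, we consider only deterministic policies.

### 2.1 A Common Deadline

Let $W_m$ be the number of engagements that project $m$ needs, and let $W_S\triangleq\sum_{m\in S}W_m$. Expected rewards are unchanged if, instead of paying $R_m$ on completion, we credit $r_m$ for each of the first $W_m$ engagements. Let $V_h(S)$ be the optimal value when the unfinished projects are those in $S$ and all of them expire in $h$ periods. We recall the classical rule.

LEMMA 2.1. *The value $V_h(S)$ is attained by running the projects to completion in nonincreasing order of $r_m$.*

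PROOF. For every realization of the $W_m$, this order collects the $h$ largest credits, or all credits if there are fewer than $h$. ∎

### 2.2 The Removal Game

The game is specified by:

- integers $N>n\ge1$ and $L\ge1$, written in unary;
- a rational $q\in(0,1)$;
- rationals $a_m\ge1$ and $\rho_m\ge0$ for $m\in J\triangleq\{1,\ldots,N\}$.

Put $p\triangleq1-q$ and $H\triangleq N-n+1$.

A state is a pair $(S,s)$, where $S\subseteq J$ and $s$ is called the *slack*. The initial state is $(J,L)$. At each move the player names an element of $S$. With probability $p$ it is removed from $S$, and otherwise the slack falls by one. The game ends when $n$ elements have been removed, so that $|S|=H-1$, or when $s=0$. Exactly one of these conditions holds at the end.

Write $a(S)\triangleq\sum_{m\in S}a_m$, let $\rho_{(j)}$ be the $j$th largest of the $\rho_m$ with $m\in S$, and let

$$
\pi_h(j)\triangleq\mathbb P\{\mathrm{Bin}(h+1,p)<j\}.
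$$

The loss at the final state is

$$
\ell(S,s)\triangleq(1-q^s)\,Q(S)+C(S), \tag{2}
$$

where

$$
Q(S)\triangleq a(S)^2+\sum_{m\in S}a_m^2,\qquad C(S)\triangleq\sum_{j=1}^{|S|}\rho_{(j)}\,\pi_{|S|}(j).
$$

Let $\ell^*$ be the minimum expected loss.

### 2.3 A Two-Deadline Embedding

Given a game and a small rational $\eta>0$, put

$$
D\triangleq n+L,\qquad T\triangleq D+H,\qquad c\triangleq1-p^H,\qquad\kappa\triangleq\tfrac12p^{H-1}\eta^2 .
$$

Create $D$ *urgent* projects, each with success probability $1$, reward $c$ and deadline $D$. For each $m\in J$ create a project with deadline $T$ and

$$
p_m\triangleq\frac{p}{1+\eta a_m},\qquad r_m\triangleq1+p\kappa\rho_m. \tag{3}
$$

From now on $S$ also denotes the set of unfinished projects in $J$.

In this subsection $O(\cdot)$ refers to $\eta\to0$, uniformly over states and policies. Each error term is a Taylor remainder of a sum of at most exponentially many products of polynomially many factors. Hence the hidden constants are at most $2^{P}$, and the estimates hold for $\eta\le2^{-P}$, where $P$ is a fixed polynomial in the size of the game.

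LEMMA 2.2. *For small $\eta$, every optimal action before time $D$ engages a project in $S$ if $|S|\ge H$, and an urgent project if $|S|<H$.*

PROOF. An unfinished urgent project is available in every period before $D$, so no such period is wasted. From time $D$ on, the optimal value is $V_H(S)$. By telescoping, a policy that wastes no early period and continues optimally from time $D$ earns $cD+V_H(J)$ plus the expected sum of the *advantages* of its first $D$ actions. Here an urgent project has advantage zero, and project $m\in S$ has advantage

$$
g_m(S)\triangleq r_m-c-p_m\{V_H(S)-V_H(S\setminus\{m\})\}.
$$

If all $r_m$ were equal to one, we would have $V_h(S)=\mathbb E\min(h,W_S)$, and the advantage would equal $V_{H+1}(S)-V_H(S)-c=\mathbb P\{W_S>H\}-c$. Therefore

$$
g_m(S)=p^H-\mathbb P\{W_S\le H\}+O(\eta^2).
$$

If $|S|\ge H$, the probability here is at most $p^H/(1+\eta)$, so $g_m(S)>0$. If $|S|<H$, it is at least $p^H+qp^{H-1}-O(\eta)$, so $g_m(S)<0$. Since $S$ only shrinks, this proves the second assertion.

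For the first, suppose that a policy engages an urgent project when $|S|\ge H$. Omit that action, and carry out its subsequent actions before time $D$ one period earlier. The sum of advantages is unchanged, and period $D-1$ is now free. With positive probability $|S|\ge H$ still holds in that period, and a positive advantage can then be added. So the policy was not optimal. ∎

PROPOSITION 2.3. *For small $\eta$,*

$$
v^*=v_0-\kappa\,\ell^*+O(\eta^3),
$$

*where the rational $v_0$ is computable in polynomial time. Moreover, every optimal bandit policy, followed until its $n$th success or $L$th failure, is a game policy with expected loss $\ell^*+O(\eta)$.*

PROOF. Follow a game policy in the bandit instance by engaging the named project, with $s$ equal to $L$ minus the number of failures. When the game ends, continue optimally. By Lemma 2.2, every optimal bandit policy has this form. We compute the value of any such policy.

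*The continuation.* Suppose that the game ends in state $(S,s)$. The time is then $t=N-|S|+L-s<D$, and $T-t=|S|+s+1$. If $|S|=H-1$, the $s$ periods left before $D$ go to urgent projects. If $s=0$, then $D-t=|S|+1-H$, so at least $H$ projects in $J$ are unfinished at the start of each period before $D$, and no urgent project is used. In both cases the continuation is worth $cs+V_{|S|+1}(S)$.

*The total reward.* Split each credit $r_m$ into $1$ and $p\kappa\rho_m$, and put $\Pi(S)\triangleq\prod_{m\in S}p_m$. Given the final state of the game, the unit credits and the urgent projects contribute

$$
t+cs+\mathbb E\min(|S|+1,W_S)=T-p^Hs-\Pi(S).
$$

The remaining credits are equivalent in expectation to a payment of $p\kappa\rho_m/p_m$ on completing project $m$. By Lemma 2.1, the project ranked $j$th in $S$ is left unfinished with probability $\pi_{|S|}(j)+O(\eta)$. The value of the policy is thus

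$$
T+\kappa\sum_{m\in J}\rho_m-\mathbb E\big[p^Hs+\Pi(S)+\kappa C(S)\big]+O(\eta^3). \tag{4}
$$

*Cancelling the lower-order terms.* Let $G(S,s)$ be the coefficient of $z^s$ in

$$
F_S(z)\triangleq\frac{(1-qz)^H}{(1-z)^2}\prod_{m\in S}\frac{p_m}{1-q_mz}.
$$

For $m\in S$ we have $F_S=p_mF_{S\setminus\{m\}}+q_mzF_S$. Hence, for $s\ge1$,

$$
G(S,s)=p_mG(S\setminus\{m\},s)+q_mG(S,s-1).
$$

So $G$ is a martingale under every policy, and its final expectation is $G(J,L)$.

At a final state with $s=0$, we have $G(S,0)=\Pi(S)$. Now let $|S|=H-1$, and put $w\triangleq(1-z)/(1-qz)$. From (3),

$$
\frac{p_m}{1-q_mz}=\frac{p}{1-qz}\cdot\frac1{1+\eta a_mw}.
$$

Also,

$$
\prod_{m\in S}\frac1{1+\eta a_mw}=1-\eta\,a(S)w+\tfrac12\eta^2Q(S)w^2+O(\eta^3).
$$

Consequently, coefficient by coefficient,

$$
F_S(z)=p^{H-1}\left\{\frac{1-qz}{(1-z)^2}-\frac{\eta\,a(S)}{1-z}+\frac{\eta^2Q(S)}{2(1-qz)}\right\}+O(\eta^3).
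$$

This gives the first of the following expansions, and the product expansion at $w=1$ gives the second:

$$
\begin{aligned}
G(S,s)&=p^{H-1}\{1+ps-\eta\,a(S)\}+\kappa q^sQ(S)+O(\eta^3),\\
p^Hs+\Pi(S)&=p^{H-1}\{1+ps-\eta\,a(S)\}+\kappa Q(S)+O(\eta^3).
\end{aligned}
$$

At both kinds of final state, therefore,

$$
p^Hs+\Pi(S)=G(S,s)+\kappa(1-q^s)Q(S)+O(\eta^3).
$$

So (4) equals $v_0-\kappa\,\mathbb E\,\ell(S,s)+O(\eta^3)$, with

$$
v_0\triangleq T+\kappa\sum_{m\in J}\rho_m-G(J,L).
$$

Finally, replacing each success probability $p_m$ by $p$ changes $\mathbb E\,\ell(S,s)$ by $O(\eta)$. Both assertions follow. ∎

## 3. LOSS ANALYSIS

### 3.1 Encoding Quantified Subset Sum

An instance of *quantified subset sum* is a sentence

$$
\mathsf Q_1x_1\cdots\mathsf Q_{n-1}x_{n-1}:\quad\sum_{i=1}^{n-1}b_ix_i=b_0, \tag{5}
$$

where $n\ge2$, the $b_i$ are integers, the $x_i$ range over $\{0,1\}$, and each $\mathsf Q_i$ is $\exists$ or $\forall$. Let $U$ be the set of universal indices.

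Deciding (5) is PSPACE-hard (cf. [5, 19]). Indeed, apply the standard reduction from 3SAT to subset sum to the matrix of a quantified 3CNF formula. Let each Boolean variable choose between the numbers assigned to its two literals, and let innermost existential variables choose the clause-padding numbers. This translation preserves the winning values of the first variable.

We build a removal game from (5). In this section $O$, $\Omega$ and $\Theta$ refer to $q\to0$, and $\Omega$ and $\Theta$ denote positive quantities. The hidden constants arise only from $n$, the $b_i$, powers of $p$ and binomial coefficients of order $O(n)$. Thus they lie between $2^{-P}$ and $2^P$, and all estimates hold for $q\le2^{-P}$, where $P$ is now a fixed polynomial in the length of (5).

The set $J$ consists of $n$ *groups*:

$$
J_i\triangleq\{(i,0),(i,1)\}\quad(i<n),\qquad J_n\triangleq\{(n,0),\ldots,(n,n-1)\}.
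$$

Hence $N=3n-2$ and $H=2n-1$. Removing $(i,x)$ will stand for setting $x_i=x$. Put

$$
L\triangleq3n+4,\qquad\Delta\triangleq q^{-1},\qquad A\triangleq q^{-n-3},\qquad\alpha_i\triangleq(1+iq)A,
$$

and define

$$
a_{(i,x)}\triangleq\alpha_i-x\big(b_i+\Delta1_{\{i\in U\}}\big)\quad(i<n),\qquad a_{(n,x)}\triangleq\alpha_n+b_0+x\Delta .
$$

The offsets $\Delta$ will make the universal choices sensitive to the slack. The last group serves to cancel these offsets.

Relabel the elements $1,\ldots,N$ in nondecreasing order of $a_m$. For small $q$ the groups appear consecutively, in the order $J_1,\ldots,J_n$. We call the position between $m$ and $m+1$ *cut* $m$. It is a *boundary* cut if the two elements belong to different groups, and an *inner* cut otherwise. Whenever we discuss cut $m$, the letter $i$ denotes the group containing $m$.

Set

$$
B\triangleq a(J)-\sum_{i=1}^n\alpha_i,\qquad u_m\triangleq a_m^2+2Ba_m,\qquad e_m\triangleq u_{m+1}-u_m,
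$$

and let $\omega\triangleq2(A+B)\Delta$. Since $B=\Theta(A)$,

$$
\omega=\Theta(q^{-n-4}),\qquad q^L\omega=\Theta(q^{2n}). \tag{6}
$$

Since every $a_m$ is $A(1+O(q))$, we have $e_m=(a_{m+1}-a_m)\,q\omega\,(1+O(q))\ge0$. Thus

$$
e_m=\begin{cases}\Theta(q^{-n-1}\omega)&\text{at a boundary cut},\\ \omega\,(1+O(q))&\text{at an inner cut with }i\in U\cup\{n\},\\ O(q\omega)&\text{at any other inner cut.}\end{cases} \tag{7}
$$

It remains to choose the $\rho_m$. Let $\theta_i\triangleq q^{L-2i+1}$ for $i\in U$, and $\theta_i\triangleq0$ otherwise. Let $\lambda_m\triangleq2$ at boundary cuts, and $\lambda_m\triangleq1-\theta_i$ at inner cuts. Define

$$
\rho_N\triangleq0,\qquad\rho_m\triangleq\rho_{m+1}+\frac{\lambda_me_m}{\pi_{H-1}(m-i+1)}\quad(m<N). \tag{8}
$$

In particular, $\rho_1\ge\cdots\ge\rho_N$.

### 3.2 Decomposing the Loss by Cuts

Consider a final state $(S,s)$. Let $K$ be the number of removed elements, and let $k_m$ be the number of them in $\{1,\ldots,m\}$. Recall that $K<n$ exactly when $s=0$. Put

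$$
y\triangleq a(J\setminus S)-\sum_{i=1}^n\alpha_i .
$$

Since $a(S)=B-y$, the quantity $Q(S)$ equals $y^2-\sum_{m\notin S}u_m$ plus a constant. If $K=n$, summation by parts therefore gives $Q(S)=Q_0+y^2+\sum_{m<N}e_mk_m$ for a constant $Q_0$. Summing by parts in $C(S)$ as well, and using (8), we obtain at every final state

$$
\ell(S,s)=(1-q^s)(Q_0+y^2)+\sum_{m<N}e_mf_m(k_m),
$$

where

$$
f_m(k)\triangleq(1-q^s)k+\lambda_m\sum_{j=1}^{m-k}\frac{\pi_{N-K}(j)}{\pi_{H-1}(m-i+1)}.
$$

The increments of $f_m$ are

$$
f_m(k+1)-f_m(k)=1-q^s-\lambda_m\gamma_m(k), \tag{9}
$$

where, because $\pi_h(j)=\Theta(q^{h+2-j})$ for $1\le j\le h+1$,

$$
\gamma_m(k)\triangleq\frac{\pi_{N-K}(m-k)}{\pi_{H-1}(m-i+1)}=\Theta\big(q^{(n-K)+(k-i+1)}\big). \tag{10}
$$

Moreover, $\gamma_m(k)$ is nonincreasing in $k$, and $\gamma_m(i-1)=1$ exactly when $K=n$.

As a reference, suppose that the last element of each of $J_1,\ldots,J_K$ had been removed. The count at cut $m$ would be $\bar k_m=\min(K,i)$ for a boundary cut, and $\bar k_m=\min(K,i-1)$ for an inner cut. Define the *excess loss*

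$$
\xi\triangleq(1-q^s)y^2+\sum_{m<N}e_m\xi_m,\qquad\xi_m\triangleq f_m(k_m)-f_m(\bar k_m). \tag{11}
$$

The difference $\ell-\xi$ depends only on $(K,s)$, whose distribution is the same under every policy. Hence

$$
\mathbb E\,\ell=\ell_0+\mathbb E\,\xi, \tag{12}
$$

where the constant $\ell_0$ is computable in polynomial time.

Let $s_i$ be the slack at the $i$th removal, with $s_0\triangleq L$. We will use two elementary facts.

**(F1)** Each sequence $L\ge s_1\ge\cdots\ge s_i\ge1$, with $i\le n$, occurs with probability $p^iq^{L-s_i}$.

**(F2)** Given such a sequence with $0\le i<n$ and $s_i=\sigma$, the final slack equals $s$ with probability $\Theta(q^{\sigma-s})$, for $0\le s\le\sigma$. In particular, $\mathbb E\,q^s$ and $\mathbb P\{K<n\}$ are both $O(q^L)$.

### 3.3 Enforcing the Order of the Variables

Call a policy *orderly* if, whenever $i-1$ elements have been removed, it names an element of $J_i$.

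LEMMA 3.1. *A policy that is not orderly has $\mathbb E\,\xi=\Omega(q^{2n-1})$.*

PROOF. Define three events:

- $\mathcal E_1$: $K=n$, and $k_m\ne\bar k_m$ at some boundary cut;
- $\mathcal E_2$: $K<n$, and $k_m<\bar k_m$ at some boundary cut;
- $\mathcal E_3$: $K<n$, and $k_m>\bar k_m$ at some boundary cut.

*Boundary cuts.* Suppose that $K=n$. The increment (9) is at most $-1$ for $k\le i-1$, and is $1-O(q)\ge1/2$ for $k\ge i$. Thus $\xi_m\ge|k_m-\bar k_m|/2$.

Suppose that $K<n$, so that the increment is $-2\gamma_m(k)$. If $k_m<\bar k_m$, then $k_m\le i-1$, and (10) gives $\xi_m=\Omega(q^n)$. If $k_m>\bar k_m$, then $\bar k_m=i$, and (10) gives $\xi_m\ge-O(q)$.

The last case is outweighed by $\mathcal E_1$. Consider the first moment at which more than $i$ elements have been removed from $J_1\cup\cdots\cup J_i$, for some $i<n$. This property persists, and the slack is positive at that moment. With conditional probability at least $p^n\ge1/2$, the game then ends with $K=n$. Hence $\mathbb P(\mathcal E_3)\le\mathbb P(\mathcal E_1)$. By (7), the boundary cuts contribute to $\mathbb E\,\xi$ at least

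$$
\Omega(q^{-n-1}\omega)\,\big\{\mathbb P(\mathcal E_1)+q^n\,\mathbb P(\mathcal E_2)\big\}.
$$

*Inner cuts.* We always have $\xi_m\ge-O(1)$. If $k_m<\bar k_m$, this holds because the increments are at most one. If $k_m>\bar k_m$, then $\bar k_m=i-1$, and the relevant $\gamma_m(k)$ are $O(1)$.

If $K=n$ and $\mathcal E_1$ fails, exactly one element of each group was removed. Then (9) gives

$$
\xi_m=(\theta_i-q^s)1_{\{k_m=i\}}\ge-q^s. \tag{13}
$$

By (7) and (F2), the inner cuts contribute at least $-O(\omega)\{\mathbb P(\mathcal E_1)+q^L\}$. Adding the two contributions yields

$$
\mathbb E\,\xi\ge\Omega(q^{-1}\omega)\,\{\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)\}-O(q^L\omega). \tag{14}
$$

*The first deviation.* Take a shortest history at which the policy is not orderly. Say that $i-1$ elements have been removed, the slack is $\sigma$, and an element of $J_{i'}$ is named, with $i'\ne i$. This history has probability $\Theta(q^{L-\sigma})$. If $i'<i$, continuing with successes only leads to $\mathcal E_1$. If $i'>i$, one success followed by $\sigma$ failures leads to $\mathcal E_2$. Either way, $\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)=\Omega(q^L)$. Now apply (14) and (6). ∎

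### 3.4 Letting Chance Set the Universal Variables

An orderly policy is the same thing as a family of functions $x_i(s_1,\ldots,s_i)$. The element $(i,x_i)$ is the one named at slack $s_i$ after removals at slacks $s_1,\ldots,s_{i-1}$. Put

$$
\chi\triangleq\sum_{i\in U}x_i,\qquad b\triangleq b_0-\sum_{i<n}b_ix_i .
$$

When $K=n$, we have $y=\Delta(x_n-\chi)+b$.

Under an orderly policy the boundary cuts contribute nothing to $\xi$. Let $\bar u_i\triangleq\max_{m\in J_i}u_m$. By (9)–(11),

$$
\begin{aligned}
\xi={}&\sum_{i<n}d_i\,(\bar u_i-u_{(i,x_i)})\\
&+1_{\{K=n\}}\Big\{(1-q^s)\big(\Delta(x_n-\chi)+b\big)^2-q^s(\bar u_n-u_{(n,x_n)})\Big\}.
\end{aligned} \tag{15}
$$

The coefficient $d_i$ depends only on $(K,s)$. It equals $\theta_i-q^s$ if $K=n$, lies in $[-O(q),0]$ if $i\le K<n$, and is zero if $K<i$. So variables that are never set do not enter (15).

The last choice $x_n$ is made knowing $\chi$, $b$ and the final slack $s=s_n$. Let $\Phi_s(\chi,b)$ be the minimum over $x_n$ of the expression in braces, and let $\Phi_0\triangleq0$. Define the *coarse loss*

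$$
\xi^0\triangleq\Phi_s(\chi,0)+\sum_{i\in U}d_i\omega_ix_i,
$$

where $\omega_i\triangleq u_{(i,0)}-u_{(i,1)}=\omega(1+O(q))$. This loss involves only the universal choices.

Let $\xi^0_*$ be the minimum of $\mathbb E\,\xi^0$ over orderly policies. It is computable in polynomial time by backward recursion on the stage, the slack and the running value of $\chi$, charging $\omega_i\,\mathbb E[d_i\mid s_i]$ for the choice $x_i=1$. Setting all variables to zero shows that $\xi^0_*\le0$.

LEMMA 3.2. *An orderly policy whose last choice is optimal satisfies*

$$
\mathbb E\,\xi=\mathbb E\,\xi^0+\mathbb E\big[(1-q^s)b^2\big]+O(q^{2n+1}).
$$

PROOF. By (7), the existential terms of the sum in (15) are $O(q^{s+1}\omega)$.

Let $s\ge1$, and let $x_n=\chi+j$ attain $\Phi_s(\chi,b')$, where $b'\in\{0,b\}$. Comparing with $x_n=\chi$ gives

$$
(1-q^s)(\Delta^2j^2+2\Delta jb')\le O(q^s\omega|j|).
$$

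Since $|b|\le\Delta/4$ for small $q$, it follows that $\Delta|j|=O(q^{s+1}\omega)$. The cross term $2\Delta jb$ is thus $O(q^{s+1}\omega)$ at both minimizers. Substituting each minimizer into the other problem yields

$$
\Phi_s(\chi,b)=\Phi_s(\chi,0)+(1-q^s)b^2+O(q^{s+1}\omega).
$$

Now take expectations, using (F2) and (6). ∎

The next lemma shows that the slack dictates the universal choices.

LEMMA 3.3. *Let $i\in U$ and $z\in\{0,1\}$. If an orderly policy chooses $x_i\ne z$ at some sequence $(s_1,\ldots,s_i)$ with $s_i=L-2i+2-2z$, then*

$$
\mathbb E\,\xi^0\ge\xi^0_*+\Omega(q^{2n}).
$$

PROOF. We first show that, for $s\ge1$ and $0\le\chi\le n-2$,

$$
0\le\Phi_s(\chi+1,0)-\Phi_s(\chi,0)\le\min\big\{q^s\omega(1+O(q)),\ 2n\Delta^2\big\}. \tag{16}
$$

Since $u_{(n,x)}$ increases with $x$, a minimizer $x$ for $\chi$ satisfies $x\le\chi$. Using $x+1$, or $x$ itself, in the problem for $\chi+1$ gives the two upper bounds. Conversely, if $x'$ is a minimizer for $\chi+1$, using $\min(x',\chi)$ in the problem for $\chi$ increases neither term. This gives the lower bound.

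Fix the given sequence, and write $\sigma=s_i$. Compare the choices $x_i=0$ and $x_i=1$ there, keeping every other decision fixed as a function of the slacks. Passing from $0$ to $1$ changes $\xi^0$ by

$$
\Phi_s(\chi+1,0)-\Phi_s(\chi,0)+d_i\omega_i,
$$

where $\chi$ now counts the other universal variables. Write this change as $1_{\{K=n\}}\theta_i\omega_i-\zeta$. By (16) and the description of $d_i$,

$$
-O(q^{s+1}\omega)\le\zeta\le O(q^s\omega)\qquad\text{for all }s\ge0.
$$

When $s=1$ we have more precisely $\zeta=\Theta(q\omega)$, because $\Delta^2=O(q^2\omega)$. By (F2), the conditional mean of $\zeta$ is therefore $\Theta(q^\sigma\omega)$. The conditional mean of the whole change is

$$
\Theta(q^{L-2i+1}\omega)-\Theta(q^\sigma\omega).
$$

This is positive when $\sigma=L-2i+2$ and negative when $\sigma=L-2i$. In both cases its magnitude is $\Omega(q^\sigma\omega)$.

By (F1), the sequence has probability $\Theta(q^{L-\sigma})$. Correcting this one decision to $x_i=z$ thus lowers $\mathbb E\,\xi^0$ by $\Omega(q^L\omega)=\Omega(q^{2n})$. The corrected policy still has expected coarse loss at least $\xi^0_*$. ∎

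PROPOSITION 3.4.

(a) *If (5) is true, some policy has $\mathbb E\,\xi\le\xi^0_*+O(q^{2n+1})$.*

(b) *Every policy either has $\mathbb E\,\xi\ge\xi^0_*+\Omega(q^{2n})$, or is orderly and induces a winning strategy for the existential player in (5). In the latter case, if $1\notin U$, the first element named is $(1,x_1)$, where $x_1$ is the first move of that strategy.*

PROOF. (a) Choose the universal variables so as to attain $\xi^0_*$. Choose the existential variables by a winning strategy, and choose $x_n$ optimally. Then $b=0$ whenever $K=n$, and Lemma 3.2 applies.

(b) Since $\xi^0_*\le0$, Lemma 3.1 covers policies that are not orderly. Consider an orderly policy. We may assume that its last choice is optimal, since this can only lower its loss.

For $z\in\{0,1\}^U$, extended by $z_i=0$ for $i\notin U$, consider the slack sequence

$$
s_i=L-2i+2-2z_i,\qquad i=1,\ldots,n. \tag{17}
$$

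It is positive and nonincreasing, so by (F1) it has probability $p^nq^{2n-2}$.

If the policy chooses $x_i\ne z_i$ along (17) for some $z$ and some $i\in U$, the lower bound follows from Lemmas 3.2 and 3.3.

Otherwise the universal choices along (17) reproduce $z$. For $i\notin U$, the slacks $s_1,\ldots,s_i$ depend only on the $z_j$ with $j<i$. The existential choices therefore define a strategy in (5). If this strategy loses against some $z$, then $b^2\ge1$ along the corresponding sequence, and Lemma 3.2 again gives the lower bound. If not, the strategy is winning. The last assertion holds because $s_1=L$ in (17) when $1\notin U$. ∎

## 4. PSPACE-COMPLETENESS FOR SINGLE-STAGE PROJECTS

We can now prove the main result.

THEOREM 4.1. *With deadlines in unary and other data in binary, deciding whether $v^*$ is at least a given rational is PSPACE-complete. Hardness holds under polynomial-time many-one reductions, even when:*

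(i) *$\beta=1$, $\nu=0$, and all projects are single-stage;*

(ii) *there are only two distinct deadlines; and*

(iii) *the projects with the earlier deadline are identical and have success probability one.*

PROOF. For membership, evaluate the dynamic programming recursion depth first. Its depth is $\max_mT_m$, and all its values are rationals of polynomial length.

For hardness, take a sentence (5) and build the game of Section 3 with $q=2^{-5P}$, where $P\ge1$ is the polynomial of that section. The game has polynomial size. Put

$$
\tau\triangleq\ell_0+\xi^0_*+2^{2P}q^{2n+1},
$$

which is computable in polynomial time. By (12) and Proposition 3.4, the quantity $\ell^*-\ell_0-\xi^0_*$ is at most $2^Pq^{2n+1}$ if (5) is true. It is at least $2^{-P}q^{2n}=2^{4P}q^{2n+1}$ if (5) is false. Thus $\ell^*\le\tau-q^{2n+1}$ in the first case, and $\ell^*\ge\tau+q^{2n+1}$ in the second.

Now apply Proposition 2.3, with $\eta$ so small that its error term is less than $\kappa q^{2n+1}/2$. Such an $\eta$ can be taken to have polynomial length. The resulting instance satisfies (i)–(iii), and $v^*\ge v_0-\kappa\tau$ if and only if (5) is true. ∎

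An optimal value can be hard to compute even when an optimal policy is simple, as happens for the instances in [13]. Here the decisions themselves are hard.

COROLLARY 4.2. *For instances satisfying (i)–(iii), finding an optimal first action is PSPACE-hard. Hence, unless P = PSPACE, no policy whose actions are computable in polynomial time is optimal on all of them. This includes every polynomial-time index rule, even one whose indices depend on the data of all projects.*

PROOF. Given a quantified Boolean sentence $\varphi$, consider

$$
\exists x_1\,\big[(x_1\wedge\varphi)\vee(\neg x_1\wedge\neg\varphi)\big].
$$

This sentence is true, and its only winning first move is the truth value of $\varphi$. Put it in prenex 3CNF with $x_1$ outermost, translate it into (5), and build the bandit instance as above.

By Proposition 2.3, with $\eta$ small enough, every optimal bandit policy has expected loss below $\tau$ in the game. By Proposition 3.4(b), it first engages the project $(1,x_1)$ for which $x_1$ is the truth value of $\varphi$. ∎

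The urgent projects can be replaced by one constant arm that pays $c$ per period until time $D$. So a single constant arm that expires early turns a problem solved by sorting into a PSPACE-complete one.

The reduction uses exponentially small gaps, and it does not exclude good approximations for single-stage projects. Nor does it cover a fixed discount factor $\beta<1$, or exponential jobs in continuous time.

## 5. INAPPROXIMABILITY UNDER A CONTINUATION CHARGE

We now allow arbitrary finite-state projects, keeping $\beta=1$. The notation of this section is independent of Sections 2–4.

Under any policy, the number of engagements of project $m$ is a randomized stopping time for its chain, bounded by $T_m$. Hence $v^*$ is at most the sum of the $M$ single-project optimal stopping values. Running the best single project therefore earns at least $v^*/M$. This is nearly the best possible guarantee.

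THEOREM 5.1. *For every fixed $\delta>0$, it is NP-hard to approximate $v^*$ within a factor $M^{1-\delta}$, even when $\beta=1$, $\nu=1$, rewards are nonnegative, and all projects share one deadline written in unary.*

PROOF. Zuckerman [20] proved that, for every fixed $\delta>0$, it is NP-hard to approximate the independence number $\alpha$ of an $M$-vertex graph within a factor $M^{1-\delta}$. Take a graph with $M\ge2$ vertices and edges numbered $1,\ldots,k$. It suffices to construct $M$ projects with $\mu\alpha/2\le v^*\le2\mu\alpha$, for a known $\mu>0$.

*Construction.* Put

$$
T\triangleq4M^2+1,\quad\Gamma\triangleq16M^3(k+1)^2,\quad\theta\triangleq\Gamma^{-2k-2},\quad\mu\triangleq\frac{\theta}{4M},\quad\varepsilon\triangleq\frac{\mu}{16M^3}.
$$

Give each vertex $m$ an independent random prize $Z_m$. For each edge $e$ at $m$, the prize equals $\theta\Gamma^{2e}$ with probability $\Gamma^{-e}$. With probability $\varepsilon$ it takes a further positive value, chosen so that $\mathbb EZ_m=M+1/2$. Otherwise it is zero.

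Adjacent vertices share a prize value, so

$$
\mathbb E\min(Z_m,Z_{m'},1/2)\ge\theta\qquad\text{if }m,m'\text{ are adjacent}. \tag{18}
$$

For nonadjacent vertices, each pair of incident edges $e\ne e'$ contributes $\theta\Gamma^{-|e-e'|}$ to the expected minimum. Hence

$$
\mathbb E\min(Z_m,Z_{m'})\le\frac{k^2\theta}{\Gamma}+2\varepsilon(M+1)\qquad\text{if }m\ne m'\text{ are nonadjacent}. \tag{19}
$$

The first engagement of project $m$ pays nothing and sends it to one of two branches.

- With probability $\varepsilon$ it enters the *long branch*. This takes $T-M$ further engagements, of which the last pays $T-M+Y$. Here $Y$ is defined by $\varepsilon Y=\mu+(1+\varepsilon)/2$.
- Otherwise it enters the *main branch*. After $M$ further engagements, $Z_m$ is revealed. The project then needs $2M^2+1$ more engagements, of which the last pays $2M^2+1+Z_m$.

No other engagement pays anything, and a finished project stays finished. The instance has polynomial size. A long branch can be finished only if its project is started in the first $M$ periods. At most one main branch can be finished.

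Let $\psi$ assign to each project state the expected net reward of running the project from there to its end, ignoring the deadline. Initially,

$$
\psi=-1+\varepsilon Y+(1-\varepsilon)/2=\mu .
$$

For an unfinished project, $\psi\ge Y$ on the long branch. On the main branch, $\psi\ge1/2$ before the prize is revealed, and $\psi\ge Z_m$ afterwards. We may assume that finished projects are never engaged. By telescoping, the value of a policy is then

$$
\mathbb E\sum_{m\text{ started}}(\mu-\psi_m), \tag{20}
$$

where $\psi_m\ge0$ is the value of $\psi$ for project $m$ at the deadline.

*Upper bound.* Fix a deterministic policy, and draw all branches and prizes in advance. A project started after the first $M$ periods has conditional expectation of $\psi_m$ at least $\varepsilon Y>\mu$. Such starts contribute at most zero to (20).

With probability at least $1-M\varepsilon\ge1/2$, no project is destined for the long branch. On that event the set $I$ of projects started in the first $M$ periods is fixed, because no prize can be revealed so early. If $I$ contains adjacent vertices $m$ and $m'$, one of the two stays unfinished. Then $\psi_m+\psi_{m'}\ge\min(Z_m,Z_{m'},1/2)$.

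By (18) and (20), the value of the policy is at most

$$
\mu(|I|+1)-\frac\theta2\,1_{\{I\text{ contains an edge}\}}.
$$

This is negative if $I$ contains an edge. Hence $v^*\le\mu(\alpha+1)\le2\mu\alpha$.

*Lower bound.* Start the projects of a maximum independent set one after another. If one enters its long branch, finish it and stop. Otherwise reveal all their prizes, and finish a project with the largest prize. This takes at most $M+M^2+2M^2+1\le T$ periods.

In (20), the possibility of a long branch costs at most $M^2\varepsilon$ relative to $\mu\alpha$. If no long branch occurs, $\sum_m\psi_m$ is the sum of the uncollected prizes, which is at most the sum of $\min(Z_m,Z_{m'})$ over all pairs in the set. By (19), the value is at least

$$
\mu\alpha-M^2\varepsilon-M^2\left\{\frac{k^2\theta}{\Gamma}+2\varepsilon(M+1)\right\}\ge\mu\alpha-\frac\mu2\ge\frac{\mu\alpha}2 .\qquad∎
$$

## 6. REFERENCES

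[1] R. N. Bradt, S. M. Johnson, and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.*, 27:1060–1074, 1956.

[2] X. Chen, I. Diakonikolas, D. Paparas, X. Sun, and M. Yannakakis. The complexity of optimal multidimensional pricing. In *Proceedings of SODA*, 2014.

[3] B. C. Dean, M. X. Goemans, and J. Vondrák. Adaptivity and approximation for stochastic packing problems. In *Proceedings of SODA*, 2005.

[4] C. Derman, G. J. Lieberman, and S. M. Ross. A renewal decision problem. *Management Sci.*, 24:554–561, 1978.

[5] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inform. and Comput.*, 243:26–36, 2015.

[6] J. C. Gittins and D. M. Jones. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, pages 241–266. North-Holland, 1974.

[7] A. Gupta, R. Krishnaswamy, M. Molinaro, and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *Proceedings of FOCS*, 2011. arXiv:1102.3749.

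[8] C. Haase and S. Kiefer. The odds of staying on budget. In *Proceedings of ICALP*, 2015.

[9] J. Hwang. A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481, 2026.

[10] T. Ishikida and Y.-w. Wan. Scheduling jobs that are subject to deterministic due dates and have deteriorating expected rewards. *Probab. Engrg. Inform. Sci.*, 11, 1997.

[11] E. L. Lawler. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, 1976.

[12] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Oper. Res.*, 43:789–812, 2018. arXiv:1306.1149.

[13] B. Moseley, K. Pruhs, M. Uetz, and R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.

[14] J. Niño-Mora. Computing an index policy for multiarmed bandits with deadlines. In *Proceedings of ValueTools (SMCTools)*, Athens, 2008. doi:10.4108/ICST.VALUETOOLS2008.4406.

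[15] J. Niño-Mora. Computing a classic index for finite-horizon bandits. *INFORMS J. Comput.*, 23:254–267, 2011.

[16] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 31:288–301, 1985.

[17] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 24:293–305, 1999.

[18] M. Pinedo. Stochastic scheduling with release dates and due dates. *Oper. Res.*, 31:559–572, 1983.

[19] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.*, 369:211–229, 2006.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.*, 3:103–128, 2007.
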